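# Approximability of location problems with mutual communication: the threshold at quadratic costs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the location of $p$ facilities at arbitrary points of a network, where every facility–client and facility–facility pair pays a weight times a fixed, efficiently computable, convex function of its distance. Unless P = NP, the problem has a constant-factor approximation algorithm on planar networks if and only if this function has growth order less than 2.

For the $q$-th power of distance ($q\ge1$ rational) we obtain on planar networks the ratios $O(1)$, $O(\log p)$ and $O(p^{q/2-1})$ according as $q<2$, $q=2$ or $q>2$. Unless P = NP, the second is optimal up to a constant and the third up to a factor $p^{\varepsilon}$. On general networks with $k$ clients the ratios are multiplied by $O(\log^q k)$. For $q<2$ this exponent is optimal if the unique games conjecture holds and P ≠ NP. If facilities are confined to vertices, approximation within some power of $p$ is NP-hard on general networks for every $q>1$.

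KEY WORDS & PHRASES: *location problems, mutual communication, convex costs, approximation algorithms, NP-hardness, 0-extension.*

## 1. INTRODUCTION

On a tree, the location of communicating facilities is a convex problem. On general networks KOLEN [17] proved it NP-hard for two objectives: the sum of the weighted distances and their maximum. He noted that such results justify the use of approximation algorithms. This leaves the question of how good these algorithms can be, and how the answer depends on the objective.

Between his two objectives lie the sums of $q$-th powers of distances, $1<q<\infty$. We shall show that the behavior of the problem changes at $q=2$. For $p$ facilities and $k$ clients the results are as follows. All algorithms are deterministic, and $k$ may be replaced by $\min\{k,p\}$.

| | ratio achieved, planar networks | NP-hard ratio, planar networks | ratio achieved, all networks |
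|---|---|---|---|
| $1\le q<2$ | $O(1)$ | | $O(\log^q k)$ |
| $q=2$ | $O(\log p)$ | $c\log p$ | $O(\log^2k\,\log p)$ |
| $q>2$ | $O(p^{q/2-1})$ | $p^{q/2-1-\varepsilon}$ | $O(p^{q/2-1}\log^q k)$ |

Thus, unless P = NP, a ratio polylogarithmic in $p$ is attainable on general networks exactly when $q\le2$.

The exponent 2 has a simple origin. The known algorithms for linear costs move every facility to a client. A short distance may then be stretched by a factor $t$ with probability of order $1/t$, which is too much when $q>1$. We place every facility on a shortest path between *two* clients. A large stretch then requires a near tie among three candidates, and its probability drops to order $1/t^2$. On a network with two cycles, this distribution of stretches turns out to be computationally unavoidable.

Section 2 collects the tools that we quote. Section 3 formulates the problems and discusses the literature. Section 4 contains the algorithms. Section 5 contains the lower bounds in the table and three further results:

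- a characterization of the convex costs that admit a constant ratio on planar networks, assuming P ≠ NP;
- a lower bound $(\log k)^{q-\varepsilon}$ on general networks, assuming the unique games conjecture;
- a polynomial lower bound on general networks, for every $q>1$, when facilities must lie at vertices.

For $q=2$ on general networks our upper and lower bounds do not meet.

## 2. CONCEPTS AND TOOLS

An algorithm has *ratio* $r$ if it runs in polynomial time and always returns a solution of cost at most $r\cdot\mathrm{OPT}$. To show that ratio $r$ is NP-hard, we transform the two cases of an NP-hard gap problem into instances whose optima are separated by a factor larger than $r$. Costs will be evaluated only to within a factor 2, and the resulting constant loss is absorbed in our statements. Constants may depend on the cost function. In asymptotic bounds, $\log x$ means $\max\{1,\ln x\}$.

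We shall use four known facts.

(F1) *Sparse covers* (ABRAHAM et al. [1]). For every $r$ there are constants $\gamma,s$ with the following property. Given $R>0$ and a graph with positive edge lengths and no $K_r$ minor, one can construct in polynomial time a family of vertex sets of diameter at most $\gamma R$. Every vertex lies in at most $s$ of these sets, and for every vertex $v$ one set contains all vertices within distance $R$ of $v$.

(F2) *Weak majorization* (see [20]). Let $\xi_1\ge\dots\ge\xi_N\ge0$ and $\eta_1\ge\dots\ge\eta_N\ge0$, and suppose $\sum_{j\le m}\xi_j\ge\sum_{j\le m}\eta_j$ for all $m$. Then $\sum\varphi(\xi_j)\ge\sum\varphi(\eta_j)$ for every nondecreasing convex $\varphi$.

(F3) A *figure eight* consists of two cycles with one common vertex $o$. The homotopy classes of closed walks from $o$ form the free group on the two cycles $a,b$. Only powers of $a$ commute with a nontrivial power of $a$. A noncontractible closed walk covers a whole cycle.

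(F4) *Noise sensitivity.* Let $\Omega$ be a finite probability space. Draw $\omega\in\Omega^N$, and obtain $\omega'$ by redrawing each coordinate independently with probability $\eta$. For $f:\Omega^N\to[0,1]$, let $\mathrm{Inf}^{\le Q}_i(f)$ be the usual influence of coordinate $i$ in degrees at most $Q$. It is convex in $f$, it is at most 1, and its sum over $i$ is at most $Q$.

For all $\kappa,K>0$ and all sufficiently small $\eta>0$ there are $Q,\tau>0$, independent of $N$, such that
$$\kappa\le \mathbb Ef\le1-\kappa\ \text{ and }\ \max_i\mathrm{Inf}_i^{\le Q}(f)<\tau\quad\Longrightarrow\quad \mathbb E\,[f(\omega)(1-f(\omega'))]\ge K\eta .$$
Indeed, the "majority is stablest" theorem of MOSSEL, O'DONNELL and OLESZKIEWICZ [22] bounds this expectation below, up to an arbitrarily small error, by its value for a Gaussian half-line of the same measure. That value has order $\sqrt\eta$.

## 3. FORMULATION OF THE LOCATION PROBLEMS

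A network is a connected graph $G=(V,E)$ with positive rational edge lengths. Its points are the vertices and the interior points of the edges, and $d$ is the shortest-path distance between points.

Let $P$ be a set of $p$ facilities. Every unordered pair $\{u,v\}$ with $u\in P$ and $v\in P\cup V$ has a rational weight $w(u,v)\ge0$. The vertices that occur in a pair of positive weight are the *clients*. They form a set $T$ of size $k$, and we assume $k\ge1$. A *placement* assigns a point $x_u$ to each $u\in P$. For $v\in V$ we put $x_v=v$.

A *cost function* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0 and for which, given rational $s$, a rational number in $[\varphi(s),2\varphi(s)]$ can be computed in polynomial time. It is necessarily continuous and increasing. It has *order* $q$ if there is a constant $K$ with
$$\varphi(ts)\le Kt^q\varphi(s)\qquad(s\ge0,\ t\ge1).$$
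It is *subquadratic* if it has some order $q<2$. Throughout, $q\ge1$ is a fixed rational number. The cost of a placement is
$$C(x)=\sum_{\{u,v\}}w(u,v)\,\varphi\big(d(x_u,x_v)\big).$$

An *extension* is a pseudometric $\rho$ on $P\cup T$ that agrees with $d$ on $T$. Minimizing $\sum w\,\varphi(\rho)$ over extensions is a convex relaxation of the problem. Convex costs on trees were treated by DEARING, FRANCIS and LOWE [7], and on trees the relaxation is exact (ERKUT et al. [8]).

For $\varphi(s)=s$ we have the $p$-median problem with mutual communication, also called the 0-extension problem. It has an optimal placement on vertices. To see this, cut each edge at a uniformly random point and move every facility to the end on its side; no distance increases in expectation.

KARZANOV [14] and HIRAI [13] determined the fixed unit-length networks on which the linear problem is polynomially solvable. CALINESCU, KARLOFF and RABANI [4] obtained the ratio $O(\log k)$. FAKCHAROENPHOL et al. [9] improved it to $O(\log k/\log\log k)$, which is slightly better than our bound at $q=1$. Planar networks admit a constant ratio (ARCHER et al. [2]; see also LEE and NAOR [18]). CHEN and ZHU [5] proved hardness $(\log k)^{1-\varepsilon}$ from the unique games conjecture.

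For the min-max objective, HANEY et al. [11] obtained the ratio $O(\sqrt n)$ for retracting an unweighted $n$-vertex graph onto a cycle. They also showed that square grids defeat the natural relaxations. We know of no comparable results for $1<q<\infty$ on general networks.

The exponent 2 is familiar from analysis. HARDT and LIN [12] use a random projection to extend Sobolev maps into a compact connected manifold when the exponent is below 2, with constants depending on the manifold. At exponent 2 a vortex has logarithmic energy (see SANDIER [23]). Theorem 1 and the Lemma below are discrete relatives of these two facts.

The problems to be considered are the following.

$\varphi$-LOCATION

INSTANCE: A network, a set of facilities and weights.

TASK: Find a placement $x$ minimizing $C(x)$.

VERTEX $\varphi$-LOCATION

INSTANCE: As above.

TASK: Find a placement minimizing $C(x)$ subject to $x_u\in V$ for all $u\in P$.

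For $\varphi(s)=s^q$ we write $q$-LOCATION and VERTEX $q$-LOCATION.

## 4. APPROXIMATION ALGORITHMS

We first show how to turn an extension into a placement. Adapting the scale of a cover to the distance from the clients is the method of [4] and [18]. The estimate for near ties among exponentially shifted scores comes from MILLER et al. [21]. CONROY and FILTSER [6] apply such shifts to sparse covers in order to obtain partitions. Here the two best scores are used together.

THEOREM 1. *Let $\rho$ be a rational extension, let $J$ be the least integer with $4^J\ge8p$, and let rational numbers $c(u,l)\ge0$ be given for $u\in P$ and $0\le l\le J$. In polynomial time one can find a placement $x$ and integers $h(u)\in\{0,\dots,J\}$ such that*
$$d(x_u,x_v)\le 2^{h(u)}L\,\rho(u,v)\qquad(u\in P,\ v\in P\cup T),\tag{1}$$
$$\sum_{u}c(u,h(u))\le12\sum_u\sum_{l=0}^J4^{-l}c(u,l).\tag{2}$$
*Here $L=O(\log\min\{k,p\})$ on all networks. For fixed $r$, one can take $L$ constant on networks without a $K_r$ minor.*

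PROOF. For $u\in P\cup T$, let $\nu(u)$ be a client nearest to $u$ under $\rho$, and put $\delta(u)=\rho(u,\nu(u))$. A facility with $\delta(u)=0$ is placed at $\nu(u)$ and gets $h(u)=0$. Let $P'$ be the set of remaining facilities and let $A=\nu(P')$. We may assume $P'\neq\emptyset$.

*Step 1: sites.* For each $R>0$ we need a partition of $A$ into classes of diameter at most $\gamma R$, such that every subset of $A$ of diameter at most $R$ meets at most $s$ classes.

On any network the singletons will do, with $\gamma=0$ and $s=\min\{k,p\}$. If there is no $K_r$ minor, apply (F1) and assign each element of $A$ to a set containing its ball of radius $R$. If $Y$ has diameter at most $R$ and $y\in Y$, then every class meeting $Y$ comes from a set containing $y$. So there are at most $s$ such classes. Put
$$D=16(1+\gamma),\qquad M=\lceil\log_2 6s\rceil,\qquad L=64D^2(M+1).$$

A *site* is a pair $i=(j,U)$. Here $j$ is an integer with $\delta(u)/2<2^j<4\delta(u)$ for some $u\in P'$, and $U$ is a class of the partition for $R=2^{j+2}$. There are at most $3p^2$ sites. For each site choose an *anchor* $a_i\in U$, and for $u\in P'$ define
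$$b_i(u)=\max\Big\{0,\ \min\Big\{1,\ 2-\frac{\rho(u,U)}{2^j},\ \frac{4\delta(u)}{2^j}-1\Big\}\Big\}.$$
Call $i$ *active* at $u$ if $b_i(u)>0$. In that case $2^{j-2}<\delta(u)\le\rho(u,U)<2^{j+1}$. The following properties hold.

(a) *Some site has $b_i(u)=1$.* Take $2^{j-1}<\delta(u)\le2^j$ and the class containing $\nu(u)$.

(b) *At most $3s$ sites are active at $u$.* There are at most three possible values of $j$. For each, $U$ meets the set $\{a\in A:\rho(u,a)<2^{j+1}\}$, which has diameter at most $2^{j+2}$.

(c) *An active site satisfies* $\rho(u,a_i)\le2^{j+1}+\gamma2^{j+2}\le D\delta(u)$.

(d) *If $\rho(u,v)<\delta(u)/2$, then $|b_i(u)-b_i(v)|\le D\rho(u,v)/\delta(u)$.* Indeed, $\delta(v)>\delta(u)/2$, so $2^j>\delta(u)/4$ if $i$ is active at $u$ or $v$. The function $b_i$ has Lipschitz constant $4/2^j$.

*Step 2: the placement.* Let shifts $Z_i\in[0,M]$ be given. For $u\in P'$ define the scores
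$$\sigma_i(u)=(M+1)b_i(u)+Z_i .$$
Let $\sigma_{(1)}(u)\ge\sigma_{(2)}(u)\ge\dots$ be these scores in decreasing order, with missing terms equal to $-\infty$. Put
$$\theta(u)=\max\{\sigma_{(3)}(u),\ \sigma_{(1)}(u)-1\},\qquad y_i(u)=\max\{0,\ \sigma_i(u)-\theta(u)\},\qquad g(u)=\max_iy_i(u).$$
At most two of the $y_i(u)$ are positive. By (a) we have $\theta(u)\ge M$, so they belong to active sites.

Assume for now that $g(u)>0$ for all $u\in P'$, and put $\lambda(u)=y(u)/\|y(u)\|_1$. For each pair of sites fix a shortest path between their anchors. If $\lambda(u)$ has support $\{i,i'\}$, place $u$ on this path at distance $\lambda_{i'}(u)\,d(a_i,a_{i'})$ from $a_i$. If it has support $\{i\}$, place $u$ at $a_i$.

*Step 3: the stretch.* By (c), $d(x_u,\nu(u))\le3D\delta(u)$ for all $u\in P\cup T$.

Suppose first that $\rho(u,v)\ge\delta(u)/2$. Then $\delta(u)+\delta(v)\le5\rho(u,v)$, and therefore
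$$d(x_u,x_v)\le(3D+1)(\delta(u)+\delta(v))+\rho(u,v)\le L\rho(u,v).$$

Now suppose that $\rho(u,v)<\delta(u)/2$, so that $u,v\in P'$. By (c), the anchors used by $u$ and $v$ are within $2D\delta(u)$ of $u$. Their mutual distances are thus at most $\Delta=4D\delta(u)$. We claim that
$$d(x_u,x_v)\le\Delta\,\|\lambda(u)-\lambda(v)\|_1.\tag{3}$$
There are three cases.

- If the two supports together contain at most two sites, both points lie on one fixed path and (3) is clear.
- If the supports are $\{i,i'\}$ and $\{i,i''\}$ with $i'\ne i''$, the route through $a_i$ has length at most $\Delta(\lambda_{i'}(u)+\lambda_{i''}(v))$.
- If the supports are disjoint, the norm equals 2. Each point is within $\Delta/2$ of an anchor, so the distance is at most $2\Delta$.

By (d), corresponding scores of $u$ and $v$ differ by at most $\kappa=(M+1)D\rho(u,v)/\delta(u)$. The same holds for $\theta(u)$ and $\theta(v)$. At most four coordinates of $y(u)-y(v)$ are nonzero, so $\|y(u)-y(v)\|_1\le8\kappa$. Hence
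$$\|\lambda(u)-\lambda(v)\|_1\le\frac{2\|y(u)-y(v)\|_1}{\|y(u)\|_1}\le\frac{16\kappa}{g(u)},$$
and (3) gives $d(x_u,x_v)\le L\rho(u,v)/g(u)$.

Call $u\in P'$ *bad* if $g(u)<2^{-J}$, and put $h(u)=J$ in that case. Otherwise let $h(u)$ be the least $l\ge0$ with $g(u)\ge2^{-l}$. We have proved that (1) holds whenever no facility is bad.

*Step 4: random shifts.* Let $\eta=2^{-J}$. Let $Z$ take values in $\{0,\eta,2\eta,\dots\}$ with $\Pr[Z\ge n\eta]=(1-\eta)^n$. Choose the $Z_i$ independently, each distributed as $Z$ conditioned on $Z\le M$. We claim that
$$\Pr[g(u)<t]\le2t^2\qquad(t=2^{-l},\ 0\le l\le J).\tag{4}$$
The event says that at least three scores exceed $\sigma_{(1)}(u)-t$. Since this number is at least $M$, the event concerns only the active sites. We may assume that there are at least three of them.

First give the active sites unconditioned shifts, and rank their scores, breaking ties by index. Condition on the set of the two leading sites and on the shifts of all other active sites. This fixes the third score $\sigma$. What is known about the two leading shifts is that each is at least some value $z_i$, at which its score would be at least $\sigma$. The geometric distribution has no memory, so the two excesses $Z_i-z_i$ are independent copies of $Z$. Both leading scores are therefore below $\sigma+t$ with probability at most
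$$\Pr[Z<t]^2=\big(1-(1-\eta)^{t/\eta}\big)^2\le t^2 .$$
By (b), all active shifts are at most $M$ with probability at least $1-3se^{-M}\ge\frac12$. Conditioning on this event at most doubles the bound, which proves (4).

It follows that $\Pr[h(u)=l]\le8\cdot4^{-l}$ for all $u$ and $l$, and that the expected number of bad facilities is at most $2p\,4^{-J}\le\frac14$.

*Step 5: choice of the shifts.* Let $B=\sum_{u,l}4^{-l}c(u,l)$. We may assume $B>0$, since otherwise we can replace every $c(u,l)$ by 1. The random variable
$$Y=\sum_uc(u,h(u))+16B\cdot\#\{\text{bad facilities}\}$$
has expectation at most $12B$. Every outcome with $Y\le12B$ has no bad facility and satisfies (2).

Such an outcome is found by fixing the shifts one at a time without increasing the conditional expectation of $Y$. Each shift has $M2^J+1$ possible values, with rational probabilities of polynomial size. It suffices to compute the conditional probabilities of the events in (4). For this, enumerate the leading site and its score. The probability that all other sites rank below it, with none or exactly one of them less than $t$ behind, is a sum of polynomially many products of independent probabilities. $\square$

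Define $\Gamma_q(p)=1$ for $q<2$, $\Gamma_2(p)=\log p$, and $\Gamma_q(p)=p^{q/2-1}$ for $q>2$.

THEOREM 2. *Let the cost function $\varphi$ have order $q$. Then $\varphi$-LOCATION has a deterministic algorithm with ratio $O(\Gamma_q(p)\log^q\min\{k,p\})$. On networks excluding a fixed minor, and in particular on planar networks, it has one with ratio $O(\Gamma_q(p))$.*

PROOF. Scale the weights to integers, and let $W$ be their sum. If no two clients are connected by a chain of pairs of positive weight, a placement of cost 0 is immediate. Otherwise let $\tau$ be the least distance between two clients divided by $p+1$, and let $\Delta$ be the largest distance between two clients. In every placement some pair of positive weight is at distance at least $\tau$. By convexity,
$$\mathrm{OPT}\ge\varphi(\tau)\ge W\varphi(\tau/W).$$

Let $j_0$ be the largest integer with $2^{j_0+1}\le\tau/W$, and let $j_1\ge j_0$ be least with $2^{j_1+2}\ge\Delta$. Compute $f_j\in[\varphi(2^j),2\varphi(2^j)]$ and put
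$$\psi(s)=\max\Big\{0,\ \max_{j_0\le j\le j_1}f_j\,(2^{-j}s-1)\Big\}.$$
Convexity gives $\psi\le2\varphi$. For $2^{j+1}\le s\le2^{j+2}$ with $j_0\le j\le j_1$ we have $\psi(s)\ge\varphi(2^j)$. Hence
$$\varphi(s)\le K4^q\psi(s)+\varphi(\tau/W)\qquad(0\le s\le\Delta).$$

Minimize $\sum w\,\psi(\rho)$ over all extensions with values at most $\Delta$. This is a linear program of polynomial size. The distances of an optimal placement, truncated at $\Delta$, form a feasible solution. The optimal $\rho$ therefore satisfies
$$\sum w\,\varphi(\rho)\le(2K4^q+1)\,\mathrm{OPT}.$$

For each $u\in P$ compute a rational $c_u$ between $\sum_vw(u,v)\varphi(\rho(u,v))$ and twice this number. Then $\sum_uc_u=O(\mathrm{OPT})$. Apply Theorem 1 with $c(u,l)=2^{\lceil ql\rceil}c_u$. By (1) and (2),
$$C(x)\le KL^q\sum_u2^{qh(u)}c_u\le24KL^q\Big(\sum_uc_u\Big)\sum_{l=0}^J2^{(q-2)l}.$$
Since $2^J=O(\sqrt p)$, the last sum is $O(\Gamma_q(p))$. $\square$

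## 5. COMPLEXITY OF APPROXIMATION

Our reductions start from three problems.

1\. GAP 3SAT-5

INSTANCE: A formula with $n$ clauses of three literals, in which every variable occurs in five clauses.

QUESTION: Is it satisfiable, or does every assignment violate at least $\varepsilon_0n$ clauses?

2\. UNIQUE GAMES

INSTANCE: A bipartite graph with a permutation $\pi_{\alpha\beta}$ of $[R]=\{1,\dots,R\}$ on every edge $\alpha\beta$. A labeling $r$ of the vertices satisfies this edge if $r(\beta)=\pi_{\alpha\beta}(r(\alpha))$.

QUESTION: Does some labeling satisfy a fraction at least $1-\zeta$ of the edges, or does every labeling satisfy a fraction at most $\zeta$?

3\. CLIQUE

INSTANCE: A graph $G'=(V',E')$ without loops and an integer $\kappa\le|V'|$.

QUESTION: Does $G'$ contain $\kappa$ pairwise adjacent vertices?

Problem 3 is NP-hard, and so is Problem 1 for some constant $\varepsilon_0>0$ (FEIGE [10]). The unique games conjecture of KHOT [15] says that for every $\zeta>0$ Problem 2 is NP-hard for some fixed $R$. A recently claimed proof is reported in [5]. We keep the conjecture as a hypothesis and use it only in Theorem 5.

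The first reduction encodes a formula in homotopy classes. BRADY, GUTH and MANIN [3] have used homotopy classes to prove hardness results for Lipschitz constants. For a cost function $\varphi$, put
$$S(s,J)=\sum_{l=0}^J\frac{\varphi(2^ls)}{4^l\varphi(s)} .$$

LEMMA. *There is an absolute constant $c>0$ with the following property. Let an instance of GAP 3SAT-5, an integer $J\ge0$ and a rational $s>0$ be given. In time polynomial in $n$, $2^J$ and the size of $s$, one can construct a number $N>0$ and an instance with $O(n4^J)$ facilities on a figure eight with edges of length $s$, such that for every cost function $\varphi$:*

*(i) if the formula is satisfiable, then $\mathrm{OPT}\le N\varphi(s)$;*

*(ii) in the other case, $\mathrm{OPT}\ge(c\,S(s,J)-1)\,N\varphi(s)$.*

PROOF. *Equations.* We first write equations in the free group on $a,b$. For each Boolean variable $\xi$ take unknowns $y_\xi,y_{\bar\xi}$ and the equations
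$$y_\xi\cdot y_{\bar\xi}=a\cdot1,\qquad y_\xi\cdot a=a\cdot y_\xi .$$
For each clause, with literals $\lambda_1,\lambda_2,\lambda_3$, take new unknowns $z_0,\dots,z_3$ and the equations
$$z_1\cdot z_2=z_0\cdot1,\qquad z_0\cdot z_3=b\cdot1,\qquad z_i\cdot y_{\bar\lambda_i}=y_{\bar\lambda_i}\cdot z_i\quad(i=1,2,3).$$
The number $n'$ of equations is at most $7n$.

Given a satisfying assignment, put $y_\lambda=a$ for true literals and $y_\lambda=1$ for false ones. In each clause put $z_i=b$ for one true literal $\lambda_i$, put the other two equal to 1, and put $z_0=z_1z_2$. All equations then hold. Moreover, the four terms of any one equation all lie in $\{1,a\}$ or all lie in $\{1,b\}$.

Conversely, let arbitrary group elements be given, and declare $\xi$ true if $y_\xi\ne1$. Suppose a clause is false, although its own equations and those of its three variables hold. By (F3), each $y_{\bar\lambda_i}$ is a nontrivial power of $a$, and hence $z_1,z_2,z_3$ are powers of $a$. This contradicts $z_1z_2z_3=b$. Each equation concerns at most five clauses. So in case (ii) at least $\varepsilon_0n/5\ge\varepsilon_0n'/35$ equations fail.

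*The instance.* Let $R=2^{J+3}$, and give each cycle of the figure eight $R$ edges. To every term $g$ we attach a chain $g(0),\dots,g(R)$ with $g(0)=g(R)=o$. For an unknown, the inner members are new facilities. For $a$ and $b$ they are the consecutive vertices of the corresponding cycle. For the term 1 they all equal $o$.

For each equation $g_1\cdot g_2=g_3\cdot g_4$ take a square grid on $\{0,\dots,R\}^2$ and make the identifications
$$(i,0)=g_1(i),\qquad(R,j)=g_2(j),\qquad(0,j)=g_3(j),\qquad(i,R)=g_4(i).$$
The inner grid points are new facilities. Grid edges on the four sides get weight $R+1$, and the other grid edges get weight 1. Weights of repeated pairs are added.

Each square has total weight $6R^2+2R\le7R^2$. Put $N=7R^2n'$. A grid edge whose ends are both vertices of the network has fixed length at most $s$ and is not part of the objective. We count these edges nevertheless, which adds at most $N\varphi(s)$ to the cost.

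*Proof of (i).* Use the solution described above, and place the chain of each unknown on the chain of its value. Consider an equation with terms $a^{e_1},\dots,a^{e_4}$, where $e_i\in\{0,1\}$ and $e_1+e_2=e_3+e_4$. The case of $b$ is the same. Place $(i,j)$ on the cycle $a$ at arc length
$$s\big(e_1i+e_3j+(e_2-e_3)\,ij/R\big)\pmod{Rs}$$
from $o$. This agrees with the four sides. A horizontal increment lies between $se_1$ and $se_4$, and a vertical one between $se_3$ and $se_2$. So every grid edge has length at most $s$, and (i) follows.

*Proof of (ii).* Let any placement be given, and choose one shortest path for each pair. Each chain becomes a closed walk from $o$ and so defines a group element. The chains of $a$, $b$ and 1 define these same elements.

Consider an equation that fails. The boundary of its square is mapped to a noncontractible walk. Extend the map to the grid on $\{-R,\dots,2R\}^2$ by replacing each coordinate with the nearest number in $[0,R]$. In this larger grid each side edge occurs $R+1$ times, each inner edge occurs once, and all remaining edges have length 0. The square therefore costs $\sum_j\varphi(\xi_j)$, where $\xi_1\ge\xi_2\ge\dots$ are the lengths of the edges of the larger grid.

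Let $1\le m\le R$ and $0\le t<m$. The horizontal and vertical lines with coordinate congruent to $t$ modulo $m$ cut the plane into $m\times m$ blocks. The blocks that overlap the original square form a rectangle inside the larger grid. Its boundary is mapped to the same noncontractible walk. Hence the boundary of some block is noncontractible, and its $4m$ edges have total length at least $Rs$.

Different values of $t$ use disjoint sets of edges. Thus
$$\xi_1+\dots+\xi_{4m^2}\ge mRs\qquad(1\le m\le R).$$
It follows that, for $1\le i\le4^J$,
$$\xi_1+\dots+\xi_i\ \ge\ \frac{Rs\sqrt i}{4}\ \ge\ \sum_{j\le i}\frac{2^Js}{\sqrt j}.$$
For the first inequality take $m=\lfloor\sqrt i/2\rfloor$ if $i\ge4$, and use $\xi_1+\dots+\xi_i\ge iRs/4$ if $i\le3$.

Now apply (F2), and group the indices according to $4^{J-l-1}<j\le4^{J-l}$. The square costs at least
$$\sum_{j=1}^{4^J}\varphi\Big(\frac{2^Js}{\sqrt j}\Big)\ \ge\ \frac34\sum_{l=0}^J4^{J-l}\varphi(2^ls)\ =\ \frac{3}{256}R^2\varphi(s)\,S(s,J).$$
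At least $\varepsilon_0n'/35$ squares cost this much. Subtracting $N\varphi(s)$ for the edges of fixed length gives (ii). $\square$

THEOREM 3. *On figure eights with unit edge lengths, it is NP-hard to approximate 2-LOCATION within $c'\log p$, for some constant $c'>0$. On the same networks, for $q>2$ and every $\varepsilon>0$, it is NP-hard to approximate $q$-LOCATION within $p^{q/2-1-\varepsilon}$.*

PROOF. Apply the Lemma with $s=1$ and $J=\lceil C\log_2n\rceil$ for a constant $C$. Then $p=O(n^{2C+1})$. For $q=2$ take $C=1$, and note that $S(1,J)=J+1$. For $q>2$ we have $S(1,J)\ge n^{(q-2)C}$, and $(q-2)C/(2C+1)$ tends to $q/2-1$ as $C$ grows. $\square$

THEOREM 4. *Assume P ≠ NP, and let $\varphi$ be a cost function. Then $\varphi$-LOCATION has a constant-ratio algorithm on planar networks if and only if $\varphi$ is subquadratic.*

PROOF. Sufficiency is contained in Theorem 2.

Suppose there is a constant-ratio algorithm. The Lemma applies to each fixed pair $(s,J)$, so $S(s,J)$ is bounded by a constant $C\ge2$ for all $J$ and all rational $s>0$. By continuity the bound holds for all $s>0$. The function $\Phi(s)=\sum_{l\ge0}4^{-l}\varphi(2^ls)$ therefore satisfies $\varphi\le\Phi\le C\varphi$, and
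$$\Phi(2s)=4\big(\Phi(s)-\varphi(s)\big)\le4(1-1/C)\,\Phi(s).$$
Choose a rational $q<2$ with $2^q\ge4(1-1/C)$. For $t\ge1$ and $j=\lceil\log_2t\rceil$ we obtain
$$\varphi(ts)\le\Phi(2^js)\le2^{qj}C\varphi(s)\le4C\,t^q\varphi(s).\qquad\square$$

We turn to general networks. We shall use the following form of Theorem 1 of CHEN and ZHU [5]. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for arbitrarily large $k$, the following objects exist:

- a metric $D$ on a set $T$ of size $k$, a finite set $U$, and weights $w_e$ on pairs $e=uv$ with $u\in U$ and $v\in U\cup T$;
- distributions $\mu_u$ on $T$ for $u\in U\cup T$, where $\mu_a$ is concentrated at $a$ for $a\in T$;
- couplings $\mu_e$ of $\mu_u$ and $\mu_v$ with $\sum_ew_e\,\mathbb E_{\mu_e}D=1$.

Moreover, every map $z:U\cup T\to T$ that fixes $T$ satisfies
$$\sum_{e=uv}w_eD(z(u),z(v))\ge\gamma:=c_\varepsilon(\log k)^{1-\varepsilon}.\tag{5}$$
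After a small perturbation all data may be taken rational.

MANOKARAN et al. [19] convert such examples into hardness results for linear costs. In their good solutions a pair is usually at distance 0 and occasionally far apart, which is expensive for $q>1$. We follow their approach, with the decoding argument of KHOT et al. [16], but average many good solutions in a product network.

THEOREM 5. *Assume the unique games conjecture. For every $q\ge1$ and $\varepsilon>0$ there are arbitrarily large $k$ such that $q$-LOCATION on general networks with at most $k$ clients is NP-hard to approximate within $(\log k)^{q-\varepsilon}$.*

PROOF. It suffices to derive a gap $(\gamma/12)^q$ from an example satisfying (5).

*Constants.* Let $\Delta$ and $\Delta'$ be the largest and the smallest nonzero value of $D$. Apply (F4) to all the spaces $(T,\mu_u)$, with $\kappa=\min\{1/k,1/4\}$ and $K=\gamma\Delta|U|/\Delta'$. This gives a rational $\eta$ and numbers $Q,\tau$ that work for all of them.

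For each $u\in U$ add a *loop* $e=uu$ of weight $w_e=1/(\eta\Delta|U|)$. Its coupling $\mu_e$ draws a first value from $\mu_u$. The second value is redrawn with probability $\eta$ and otherwise equals the first. Including the loops, $\sum_ew_e\mathbb E_{\mu_e}D\le2$.

Choose numbers $\ell_e>\mathbb E_{\mu_e}D$, with $\ell_e$ and $\ell_e^q$ rational, such that $\sum_ew_e\ell_e\le3$. Let $X_e$ be the average of $t$ independent samples of $D$ under $\mu_e$. By the law of large numbers we can fix $t$, and then $\zeta>0$, so that
$$\mathbb EX_e^q+2\zeta\Delta^q\le\ell_e^q\quad\text{for all }e,\qquad \zeta<\frac{\tau^2}{8Qk|U|}.\tag{6}$$

*The instance.* The network has vertex set $T^t$. Two vertices that differ in just one coordinate, where they have values $a$ and $a'$, are joined by an edge of length $D(a,a')/t$. The distance between vertices is thus the average of the coordinate distances. We identify $a\in T$ with $(a,\dots,a)$.

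Take an instance of UNIQUE GAMES for this $\zeta$. There is a facility $(\beta,u,\omega)$ for each right vertex $\beta$, each $u\in U$ and each $\omega\in T^{[R]\times[t]}$. For $u\in T$, the symbol $(\beta,u,\omega)$ denotes the client $u$.

A random pair of *type* $e=uv$ is drawn as follows. Choose a left vertex $\alpha$ with probability proportional to its degree, and choose independent uniform neighbors $\beta,\beta'$. Choose $(\omega,\omega')$ with independent coordinates distributed as $\mu_e$. Define $\omega^\beta$ by $\omega^\beta(\pi_{\alpha\beta}(i),j)=\omega(i,j)$. The pair consists of $(\beta,u,\omega^\beta)$ and $(\beta',v,\omega'^{\beta'})$.

Let $d_e$ be the distance of this random pair in a placement. We choose the weights so that
$$C(x)=\sum_ew_e\,\ell_e^{1-q}\,\mathbb E\,d_e^q .$$
The construction takes polynomial time.

*First case.* Let the labeling $r$ satisfy a fraction at least $1-\zeta$ of the edges. Place $(\beta,u,\omega)$ at the vertex $(\omega(r(\beta),1),\dots,\omega(r(\beta),t))$. With probability at least $1-2\zeta$ both $\alpha\beta$ and $\alpha\beta'$ are satisfied, and then $d_e$ is distributed as $X_e$. By (6), $C(x)\le\sum_ew_e\ell_e\le3$.

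*Second case.* We shall show that every placement satisfies
$$\sum_ew_e\,\mathbb E\,d_e\ge\gamma/4.\tag{7}$$
Hölder's inequality then gives $C(x)\ge(\gamma/4)^q/3^{q-1}$, which is the required gap.

The left side of (7) is a linear cost, so it is minimized on vertices (Section 3). There it is an average over the $t$ coordinates. It is therefore enough to prove (7) for a map $F$ from the facilities to $T$, with distances measured by $D$.

Let $F^a_{\beta,u}(\omega)$ be the indicator of $F(\beta,u,\omega)=a$. Put $f^a_{\alpha,u}(\omega)=\mathbb E_\beta F^a_{\beta,u}(\omega^\beta)$, where $\beta$ is a uniform neighbor of $\alpha$. Influences are taken with respect to $\mu_u$, in degrees at most $Q$. Call $\alpha$ *influential* if some $f^a_{\alpha,u}$ with $u\in U$ has a coordinate $(i,j)$ of influence at least $\tau$, and give $\alpha$ the label $i$.

By convexity, for a fraction at least $\tau/2$ of the neighbors $\beta$ of such an $\alpha$, the coordinate $(\pi_{\alpha\beta}(i),j)$ has influence at least $\tau/2$ on $F^a_{\beta,u}$. For a given $\beta$, at most $2Qk|U|/\tau$ coordinates have this much influence on any of its functions. Label $\beta$ by the first component of a random one of them. If $\alpha$ were influential with probability at least $\frac12$, the expected fraction of satisfied edges would be at least $\tau^2/(8Qk|U|)$, contrary to (6).

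Now condition on an $\alpha$ that is not influential. There are two possibilities.

- Every $u\in U$ has a value $z(u)$ with $\mathbb Ef^{z(u)}_{\alpha,u}\ge\frac34$. Then a pair of type $uv$ is mapped to $(z(u),z(v))$ with probability at least $\frac12$. By (5), the conditional linear cost is at least $\gamma/2$.
- For some $u\in U$ the most likely value $a$ has $1/k\le\mathbb Ef^a_{\alpha,u}<\frac34$. By (F4), a pair of type $uu$ is mapped to different values with probability at least $K\eta$. This loop alone contributes at least $K\eta\Delta'/(\eta\Delta|U|)=\gamma$.

Such vertices $\alpha$ have total probability at least $\frac12$, and (7) follows. $\square$

Finally we show that interior points of edges are indispensable when $q>1$. The construction is the three-client network of KOLEN [17], with its edges stretched to four different scales.

THEOREM 6. *For every $q>1$ and $\varepsilon>0$ it is NP-hard to approximate VERTEX $q$-LOCATION on general networks within $p^{(q-1)/3-\varepsilon}$, even with three clients.*

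PROOF. Take an instance $G',\kappa$ of CLIQUE, and let $b$ be the denominator of $q$. Put $\gamma=|V'|^{bC}$ for a large fixed integer $C$. Let $A$ be the least $b$-th power of a positive integer with $A^{q-1}\ge8\gamma^{q+2}$. Put $B=\gamma A$ and $\Lambda=8\gamma B$. Then
$$\gamma^q\Lambda\le A^q,\qquad \Lambda=O(\gamma^{3q/(q-1)}).$$

The network has clients $s_1,s_2,s_3$ and *stations* $(v,t)$ for $v\in V'$ in *layers* $t=1,2,3$. Join $(v,t)$ to $s_t$ by an edge of length $B$. Insert a *link* between $(v,1)$ and $(v,2)$ and between $(v,2)$ and $(v,3)$ for each $v$, and between $(u,1)$ and $(v,3)$ whenever $uv\in E'$. A link consists of an edge of length $A$, then a *track* of $\Lambda$ unit edges, and then another edge of length $A$.

There are main facilities $f_{j,t}$ for $1\le j\le\kappa$ and $t=1,2,3$, with $w(f_{j,t},s_t)=B^{-q}$. Consider the pairs $(f_{j,1},f_{j,2})$ and $(f_{j,2},f_{j,3})$ for all $j$, and $(f_{i,1},f_{j,3})$ for $i<j$. For each pair add a chain of $\Lambda+1$ facilities, with weight $1/\Lambda$ between consecutive members. Join its two ends to the respective main facilities with weight $A^{-q}$. Thus $p=O(\kappa^2\Lambda)$.

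If $v_1,\dots,v_\kappa$ form a clique, place $f_{j,t}$ at $(v_j,t)$ and lay each chain along the corresponding track. The cost is $O(\kappa^2)$.

Conversely, suppose a placement on vertices has cost less than $\gamma^q$. Then:

- each main facility in layer $t$ is at distance less than $\gamma B$ from $s_t$;
- each chain end is at distance less than $B$ from its main facility, and hence less than $2\gamma B$ from the corresponding client;
- consecutive chain members are at distance less than $A$.

The distance from $s_t$ to any client or station of another layer exceeds $\Lambda$. So the two ends of a chain occupy different vertices. Since all edges outside the tracks have length at least $A$, the whole chain lies in one track. This track comes within $2\gamma B$ of both clients concerned, so its link joins their two layers.

Now take two chains ending at the same main facility, in layer $t$. Their ends are less than $2B$ apart. Suppose their links used different stations of layer $t$. A path between the two ends would then pass through $s_t$, with length at least $2B$, or through a station of another layer, with length at least $\Lambda-2\gamma B\ge2B$. Both are impossible.

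Hence each $f_{j,t}$ determines one station. The links between consecutive layers show that the three stations for $j$ belong to a single vertex $v_j$. The links between layers 1 and 3 show that $v_iv_j\in E'$ for $i<j$. As $G'$ has no loops, these vertices form a clique of size $\kappa$.

The gap is therefore $\Omega(\gamma^q/\kappa^2)=\Omega(\Lambda^{(q-1)/3}/\kappa^2)$. This exceeds $p^{(q-1)/3-\varepsilon}$ when $C$ is large enough. $\square$
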